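\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Gb}{\bar G}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Multi-task Gaussian process learning curves\\ from a self-consistent single-task prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the average Bayes error of Gaussian process regression with $T$ correlated tasks. Ashton and Sollich predicted this error from self-consistency equations that rest on an uncontrolled approximation. We replace them by equations in which each task is learned alone under an effective prior, and prove an explicit bound on the relative error of the resulting prediction. The bound holds for all sample sizes, noise levels and input distributions, and the covariance need not factorize over tasks and inputs. It is linear in the largest effective coupling between two tasks, and this order is optimal. For a well-conditioned inter-task covariance with generic eigenvectors and identically distributed training sets, the relative error is $O(\sqrt{\log T/T})$, uniformly over all kernels and along the entire learning curve. The earlier equations can be wrong by an unbounded factor in the same setting, although we prove them correct for continuous kernels on compact spaces once every task has many examples. For statistically equivalent tasks we find a necessary and sufficient condition for the new equations to become exact as $T\to\infty$.
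\end{abstract}

\section{Introduction and motivation}

Gaussian process (GP) priors~\cite{RW} offer a simple way of sharing data between related regression problems. One places a joint prior on all the target functions~\cite{BCW}, and examples for one task then reduce the uncertainty about the others. The gain is measured by the \emph{learning curve}, the Bayes error $\epsilon_\tau$ on task $\tau$ averaged over training sets. For one task there are classical bounds and approximations~\cite{OV,Sol,MO,SH}, and for two tasks the bounds of Chai~\cite{Chai}. Ashton and Sollich~\cite{AS} treated any number $T$ of tasks. For a covariance $D_{\tau\upsilon}C(x,x')$, kernel eigenvalues $\lambda_i$, and $n_\tau$ examples with noise variance $\sigma_\tau^2$, their main result is
\begin{equation}
\epsilon_\tau\approx\sum_i\Big[\Big(\lambda_i^{-1}D^{-1}+\mathrm{diag}\Big\{\frac{n_\upsilon}{\sigma_\upsilon^2+\epsilon_\upsilon}\Big\}\Big)^{-1}\Big]_{\tau\tau}.
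\label{AS}
\end{equation}
The derivation treats $n_\tau$ as continuous and replaces the average of a ratio by a ratio of averages. It gives no error estimate.

Equations of this type have since been proved in several settings. For single-task ridge regression there are dimension-free results with relative error bounds, under concentration assumptions on the features~\cite{CM,MS,Cheng}. An input-dependent version, of the form proposed in~\cite{MO}, is proved in~\cite{Niu} for samples that are large compared with an effective dimension. Related formulas are known for linear multi-task and transfer models~\cite{Ilbert,SWM}. All of these rely on averaging over many examples \emph{within} a task. They do not cover a general kernel with many tasks and a handful of examples for each, where sharing data matters most. We will see that (\ref{AS}) is in general false there, even for $T\to\infty$.

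Our aim is a prediction that remains correct in this regime, with a proof. We treat the whole training set of a task as one random object, and summarize the other tasks by an effective prior. In the physics of disordered media this idea is the coherent potential approximation~\cite{Soven}, which is understood to become exact at large coordination number~\cite{VV}. The equations also have the form of subordination in operator-valued free probability~\cite{BMS}. In particular, for a fixed finite number of features and a randomly rotated $D$, our $T\to\infty$ limit is the one suggested by asymptotic freeness~\cite{Voi}; convergence rates for a related form of freeness are given in~\cite{Imbert}. What we add is a bound on the \emph{relative} error at finite $T$, for deterministic priors, in which neither the feature dimension nor the amount of data appears.

We first write the Bayes error in operator form (Sec.~\ref{sec:setup}). In Sec.~\ref{sec:pred} we set up the new equations, show that they have a unique solution, and derive the error bound, Theorem~\ref{main}. Sec.~\ref{sec:results} draws the consequences. It treats a target task with an arbitrary training set, and justifies (\ref{AS}) when all tasks have many examples. For many tasks it gives an error bound that depends on $D$ alone (Theorem~\ref{many}). We then solve two examples, and show that neither the order of the bound nor, for equivalent tasks, our condition on $D$ can be improved.

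\section{GP regression and Bayes error}
\label{sec:setup}

Let $f_1,\ldots,f_T$ have a zero mean GP prior with covariance
\[
\E\, f_\tau(x)f_\upsilon(x')=\psi_\tau(x)\T L_{\tau\upsilon}\,\psi_\upsilon(x').
\]
The feature vectors $\psi_\tau(x)$ lie in separable real Hilbert spaces $H_\tau$, and $L$ is a bounded symmetric operator on $\bigoplus_\tau H_\tau$. We use matrix notation throughout, and $\preceq$ denotes the order of quadratic forms. Any multi-task covariance with separable feature spaces has this form with $L_{\tau\tau}=I$: take for $H_\tau$ the closed span of the random variables $f_\tau(x)$. We assume that for some $c\in(0,1]$
\begin{equation}
L\succeq cI,\qquad L_{\tau\tau}\preceq I\quad\text{for all }\tau,
\label{ass}
\end{equation}
and write $A=L^{-1}$. Thus at least a fraction $c$ of each task's prior covariance is private to it. No bound on $\|L\|$ is imposed. Singular $L$ is dealt with at the end of Sec.~\ref{sec:pred}.

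The \emph{separable} model of~\cite{AS} has $L=D\otimes I$ and a common feature vector $\psi(x)$, with components $\sqrt{\lambda_i}\phi_i(x)$ built from the eigenfunctions of $C$ with $\lambda_i>0$. Condition (\ref{ass}) then reads $D\succeq cI$, $D_{\tau\tau}\le1$. For unit variances and a common correlation $\rho\in[0,1)$ one can take $c=1-\rho$ for every $T$.

The training inputs $x_\ell$ and noise variances $\sigma_\ell^2$ of task $\tau$ enter through
\[
X_\tau=\sum_{\ell\in\text{task }\tau}\sigma_\ell^{-2}\,\psi_\tau(x_\ell)\psi_\tau(x_\ell)\T .
\]
We assume only that $X_1,\ldots,X_T$ are independent, with $\E\,\tr X_\tau<\infty$. Within a task the inputs may be dependent, and their number and noise levels may be random. As usual, the design is independent of the target functions and the Gaussian noise, and inference uses the correct prior and noise model.

For operators defined task by task, dropping the index will denote the block diagonal operator, e.g.\ $X=\bigoplus_\tau X_\tau$. By the Woodbury identity the posterior variance of $f_\tau(x)$ is $\psi_\tau(x)\T\Gc_{\tau\tau}\psi_\tau(x)$, where $\Gc=(A+X)^{-1}$. Let $\Lambda_\tau$ be the average of $\psi_\tau\psi_\tau\T$ over test inputs, assumed to have finite, non-zero trace. The learning curve is then
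\begin{equation}
\epsilon_\tau=\tr\Lambda_\tau G_{\tau\tau},\qquad G=\E\,\Gc .
\label{eps}
\end{equation}
In the separable model $\Lambda_\tau=\Lambda=\mathrm{diag}(\lambda_i)$. We write $M\approx_\eta M'$ for $(1-\eta)M'\preceq M\preceq(1+\eta)M'$. An approximation to $G$ in this sense gives the same relative accuracy for every task and every test input.

\section{Learning curve prediction}
\label{sec:pred}

Call a deterministic block diagonal operator $B$ \emph{admissible} if $I\preceq B\preceq c^{-1}I$. We think of $B_\tau$ as the prior precision of task $\tau$ after the data for all other tasks have been absorbed. Define
\begin{equation}
Y_\tau=(B_\tau+X_\tau)^{-1},\qquad g_\tau=\E\,Y_\tau,\qquad S_\tau=g_\tau^{-1}-B_\tau,\qquad \Gb=(A+S)^{-1}.
\label{defs}
\end{equation}
Here $g_\tau$ is the average posterior covariance of a \emph{single-task} problem, and $S_\tau$ is the deterministic substitute for $X_\tau$ that reproduces it. We predict $G$ by $\Gb$, and fix $B$ by asking that the two descriptions of each task agree:
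\begin{equation}
\big[(A+S)^{-1}\big]_{\tau\tau}=\E\,(B_\tau+X_\tau)^{-1},\qquad\tau=1,\ldots,T.
\label{sc}
\end{equation}
Evaluating the single-task average by the approximation of~\cite{Sol} would give $S_\tau=n_\tau\Lambda/(\sigma_\tau^2+\tr\Lambda g_\tau)$, which turns (\ref{sc}) into (\ref{AS}). We keep this average intact. It cannot be avoided in general, because for independent tasks it is the learning curve itself.

\paragraph{Solving the equations.}
For a random positive definite $M$, the minimum of $\E\,u\T Mu$ over random vectors with $\E u=v$ is $v\T(\E M^{-1})^{-1}v$. It is attained at $u=M^{-1}(\E M^{-1})^{-1}v$. Hence
\begin{equation}
v\T S_\tau v=\min_{\E u=v}\E\big[u\T X_\tau u+(u-v)\T B_\tau(u-v)\big].
\label{varS}
\end{equation}
So $0\preceq S_\tau\preceq\E X_\tau$, and $S_\tau$ is monotone and homogeneous of degree one in the pair $(B_\tau,X_\tau)$. Equation (\ref{sc}) says that $B=\Bc(S)$, where $\Bc_\tau(S)=(\Gb_{\tau\tau})^{-1}-S_\tau$ is a Schur complement:
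\begin{equation}
v\T\Bc_\tau(S)v=\min_{z:\,z_\tau=v}\Big[z\T Az+\sum_{\upsilon\ne\tau}z_\upsilon\T S_\upsilon z_\upsilon\Big].
\label{varB}
\end{equation}
This is monotone and concave in $S\succeq0$, and $I\preceq(L_{\tau\tau})^{-1}=\Bc_\tau(0)\preceq\Bc_\tau(S)\preceq A_{\tau\tau}\preceq c^{-1}I$. For $0<t\le1$ it follows that
\[
\Bc(tS)\succeq t\Bc(S)+(1-t)\Bc(0)\succeq[t+c(1-t)]\Bc(S)\succeq t^{1-c}\Bc(S).
\]
Let $d(B,B')$ be the logarithm of the smallest $\theta\ge1$ with $B\preceq\theta B'$ and $B'\preceq\theta B$. This is Thompson's metric~\cite{Tho}. On the admissible set it is equivalent to the norm distance, hence complete. We have shown that $B\mapsto S$ does not increase $d$, while $S\mapsto\Bc(S)$ contracts it by a factor $1-c$. So (\ref{sc}) has a unique admissible solution, and iteration converges to it geometrically.

The solution is also stable. If each $X_\tau$ is changed by at most a factor $\theta$, the two solutions obey $d(S,S')\le\max\{\log\theta,(1-c)d(S,S')\}$. Thus $S$ and $\Gb$ change by at most the factor $\theta$.

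\paragraph{The error parameter.}
We now bound $G-\Gb$. It will be useful to do this for \emph{any} admissible $B$. Put $J=A-B$ and $Z=Y-g$, so that $\Gc=(Y^{-1}+J)^{-1}$, $\Gb=(g^{-1}+J)^{-1}$ and $\E Z=0$. The effective coupling between tasks is
\begin{equation}
W=g^{-1}(\Gb-g)g^{-1}=-J(I+gJ)^{-1}=-(I+Jg)^{-1}J .
\label{W}
\end{equation}
Its diagonal blocks vanish exactly when (\ref{sc}) holds. Let $\delta\ge0$ be the smallest number such that
\begin{equation}
\E\,\|W_{\upsilon\tau}Z_\tau v\|^2\le\delta^2\,v\T g_\tau S_\tau g_\tau v\qquad\text{for all }\tau,\upsilon\text{ and all }v\in H_\tau .
\label{delta}
\end{equation}
Averaging $Y(B+X)Y=Y$ gives
\begin{equation}
\E\,ZBZ+\E\,YXY=g-gBg=gSg .
\label{var}
\end{equation}
This yields two simple estimates,
\begin{equation}
\delta\le\mu:=\max_{\tau,\upsilon}\|W_{\upsilon\tau}\|,\qquad
\delta\le\max_{\tau,\upsilon}\ \operatorname*{ess\,sup}\|W_{\upsilon\tau}B_\tau^{-1}X_\tau^{1/2}\|.
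\label{mu}
\end{equation}
The first uses $Z^2\preceq ZBZ$. For the second, note that $Z$ is the centred version of $Y-B^{-1}=-B^{-1}XY$. Bound the variance by the second moment, and use $\E\,YXY\preceq gSg$.

These are maxima over \emph{pairs} of tasks. The full operator $W$ need not be small, so we cannot simply expand in powers of it.

\paragraph{Expansion in the training sets.}
Replace the precisions $A,B,X,S,J,W$ by $B^{-1/2}(\cdot)B^{-1/2}$ and the covariances $L,Y,g,Z,\Gc,\Gb$ by $B^{1/2}(\cdot)B^{1/2}$. Relative errors are unchanged, and (\ref{delta}) remains true because $B\succeq I$. For the rest of the derivation we may therefore assume
\[
B=I,\qquad g=(I+S)^{-1},\qquad A\preceq c^{-1}I,\qquad L_{\tau\tau}\preceq c^{-1}I .
\]
In particular $0\preceq Sg\preceq I$ and $gSg\preceq\frac14I$.

For random vectors write $\ip{u}{v}=\E\,u\T v$ and $\|u\|^2=\ip uu$. Let $\E_\tau$ be the average over $X_\tau$ alone. We use the Hoeffding decomposition~\cite{ES},
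\[
u=\sum_{K\subseteq\{1,\ldots,T\}}u^K,\qquad u^K=\prod_{\tau\in K}(1-\E_\tau)\prod_{\tau\notin K}\E_\tau\;u .
\]
Working in this space is the augmented space method of~\cite{Moo}; see also~\cite{BKN} for related constructions in matrix concentration. The terms $u^K$ are orthogonal, and deterministic operators act on each of them separately. We say that $u$ has \emph{degree} $k$ if only sets with $|K|=k$ contribute.

Define the orthogonal projection $Q$ by $(Qu)_\tau=u_\tau-\E_\tau u_\tau$. It keeps the part of each task's component that depends on that task's \emph{own} data, i.e.\ the terms $u_\tau^K$ with $\tau\in K$. It commutes with deterministic block diagonal operators. The key observation is that if $u=Qu$ has degree $k$, then each $u^K$ has at most $k$ non-zero blocks, however large $T$ is. For such $u$, the Cauchy--Schwarz inequality and $L_{\tau\tau}\preceq c^{-1}I$ give
\begin{equation}
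\ip{u}{Lu}\le(k/c)\|u\|^2 .
\label{QLQ}
\end{equation}

Fix a deterministic vector $a$ with $a\T\Gb a=1$. Starting from $h_0=g^{-1}\Gb a$, define for $k\ge1$
\begin{equation}
y_k=Zh_{k-1},\qquad w_k=QWy_k,\qquad h_k=(1-Q)Wy_k ,
\label{rec}
\end{equation}
and set $e_k=\ip{gh_k}{Sgh_k}$. Note that $e_0=a\T\Gb S\Gb a\le1$.

Block $\tau$ of $h_{k-1}$ does not depend on $X_\tau$, while $Z_\tau$ is a centred function of $X_\tau$. So $(y_k)_\tau^K=Z_\tau(h_{k-1})_\tau^{K\setminus\{\tau\}}$ for $\tau\in K$, and this term is zero for $\tau\notin K$. By induction $y_k=Qy_k$, and $y_k$, $w_k$, $h_k$ all have degree $k$. Next, $(w_k)^K_\upsilon=\sum_{\tau\in K}W_{\upsilon\tau}(y_k)^K_\tau$ for $\upsilon\in K$, and so
\[
\|w_k\|^2\le k\sum_{|K|=k}\ \sum_{\upsilon,\tau\in K}\big\|W_{\upsilon\tau}Z_\tau(h_{k-1})_\tau^{K\setminus\{\tau\}}\big\|^2 .
\]
In each term we can average over $X_\tau$ first and apply (\ref{delta}). Treating $\|y_k\|^2$ in the same way with (\ref{var}), we obtain
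\begin{equation}
\|y_k\|^2\le e_{k-1},\qquad\|w_k\|^2\le k^2\delta^2e_{k-1}.
\label{yw}
\end{equation}

\paragraph{Decay with the degree.}
Consider $z_k=\Gb g^{-1}y_k$. By (\ref{W}) and (\ref{rec}),
\begin{equation}
z_k=(y_k+gw_k)+gh_k,\qquad Jz_k=-(h_k+w_k),
\label{z}
\end{equation}
and the first bracket is $Qz_k$. We drop the index $k$ on vectors for a moment and evaluate $\ip z{(A+S)z}$ in two ways. From $(A+S)z=(I+S)y$,
\[
\ip z{(A+S)z}=\|y\|^2+\ip y{Sy}+\ip yw .
\]
The same relation gives $QAz=y-Sgw$. Since $A\succeq cA^2$, we have
\begin{align*}
\ip z{Az}&\ge c\|y-Sgw\|^2\ge c\|y\|^2-2c\ip y{Sgw},\\
\ip z{Sz}&=e_k+\ip{y+gw}{S(y+gw)}\ge e_k+\ip y{Sy}+2\ip y{Sgw}.
\end{align*}
The term $\ip y{Sy}$, which could be large when there are many examples, cancels. What remains is
\[
e_k\le(1-c)\|y\|^2+\ip y{[I-2(1-c)Sg]w}.
\]
The operator in square brackets has norm at most one, so (\ref{yw}) gives
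\begin{equation}
e_k\le(1-c+k\delta)\,e_{k-1}.
\label{decay}
\end{equation}

\paragraph{Bounding the error.}
For any trial vector $u$ with residual $r=a-(A+X)u$ one has the identity
\[
a\T\Gc a=a\T u+u\T r+r\T\Gc r .
\]
Choose $u=Y(h_0+\cdots+h_N)$ for some $N\ge0$. Then $\E u=gh_0=\Gb a$. Because $0\preceq\Gc\preceq L$, the error $\Delta=a\T(G-\Gb)a$ obeys
\[
\ip ur\le\Delta\le\ip ur+\ip r{Lr}.
\]
Both bounds split into sums over degrees. Using $r=a-\sum_{k=0}^Nh_k-Ju$ and (\ref{z}), the components are as follows.
\[
\begin{array}{c|c|c}
\text{degree}&u&r\\\hline
0&\Gb a&0\\
1\le k\le N&y_k+gh_k=z_k-gw_k&w_k+Jgw_k=(A+S)gw_k\\
N+1&y_{N+1}&-Jy_{N+1}
\end{array}
\]
We insert these and use $\ip{z_k}{(A+S)gw_k}=\ip{y_k}{w_k}$ and $JLJ-J=L-I$. The result is
\begin{align}
\Delta&\ge\sum_{k=1}^N\big[\ip{y_k}{w_k}-\ip{gw_k}{(A+S)gw_k}\big]-\ip{y_{N+1}}{(A-I)y_{N+1}},
\label{lower}\\
\Delta&\le\sum_{k=1}^N\big[\ip{y_k}{w_k}+\ip{gw_k}{(S+SLS)gw_k}\big]+\ip{y_{N+1}}{(L-I)y_{N+1}}.
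\nonumber
\end{align}
The vectors $Sgw_k$ and $y_{N+1}$ lie in the range of $Q$, so (\ref{QLQ}) applies to them. With (\ref{yw}) this gives
\[
|\Delta|\le\sum_{k=1}^N\Big(k\delta+\frac{5k^3\delta^2}{4c}\Big)e_{k-1}+\frac{N+1}{c}\,e_N .
\]
If $\delta=0$, let $N\to\infty$ and use (\ref{decay}) to get $\Delta=0$. Otherwise take $N=\lfloor c/(2\delta)\rfloor$ and $q=1-c/2$. For $k\le N$ we then have $k\delta\le c/2$ and $e_k\le q^k$. The sum is at most
\[
\delta\sum_{k\ge1}\big(k+\tfrac58k^2\big)q^{k-1}\le\frac{4\delta}{c^2}+\frac{10\delta}{c^3}.
\]
For the last term use $1\le2\delta(N+1)/c$ and $(N+1)^2q^N\le2\sup_{k>0}k^2\exp(-ck/2)\le4.5/c^2$. It is therefore at most $9\delta/c^4$. Altogether $|\Delta|\le23\delta/c^4$. Since $a$ was arbitrary, we have proved our main result.

\begin{theorem}
\label{main}
Let the prior satisfy (\ref{ass}), and let $X_1,\ldots,X_T\succeq0$ be independent with $\E\,\tr X_\tau<\infty$. Then (\ref{sc}) has a unique admissible solution. For this solution, and more generally for every admissible $B$,
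\[
\Big(1-\frac{23\delta}{c^4}\Big)\Gb\ \preceq\ \E\,(A+X)^{-1}\ \preceq\ \Big(1+\frac{23\delta}{c^4}\Big)\Gb ,
\]
with $\Gb$ from (\ref{defs}) and $\delta\le\max_{\tau,\upsilon}\|W_{\tau\upsilon}\|$ from (\ref{delta}). In particular $|\epsilon_\tau/\tr\Lambda_\tau\Gb_{\tau\tau}-1|\le23\delta/c^4$ for every task.
\end{theorem}

The parameter $\delta$, like the prediction itself, involves only single-task averages. Strongly coupled tasks can be grouped into one block, provided (\ref{ass}) holds for the grouped blocks.

The lower bound in (\ref{ass}) can be traded for a bound $\|X_\tau\|\le\beta$, which admits fully correlated tasks. Put $\gamma=1/(2\beta)$, $L'=L+\gamma I$ and $X'=X(I-\gamma X)^{-1}$. The posterior covariance is $\Gc=L-L(I+XL)^{-1}XL$, and $(I+XL)^{-1}X=(I+X'L')^{-1}X'$. Hence $\Gc=\gamma F+F\Gc'F$ with $F=L(L')^{-1}\succeq0$. After rescaling, the primed problem satisfies (\ref{ass}) with $c=1/(2\beta+1)$. Its relative error bound then holds also for the prediction $\gamma F+F\Gb'F$ of $G$.

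\section{Results and discussion}
\label{sec:results}

\subsection{Transfer to a given task}

We first make precise the idea that the other tasks act as a prior. Fix an admissible $B$. Replace the random training set of task $\tau$ by an arbitrary fixed one, with operator $X^0$, and keep $B$ unchanged. Only one block of $g$ changes, to $g'_\tau=(B_\tau+X^0)^{-1}$, and $\|g'_\tau-g_\tau\|\le1$. The last two expressions in (\ref{W}) give $W'-W=W(g'-g)W'$, and hence $\mu'\le\mu+\mu\mu'$.

If $\mu\le\frac12$ then $\mu'\le2\mu$, and Theorem~\ref{main} gives $G'\approx_{46\mu/c^4}\Gb'$. Also $\Gb'_{\tau\tau}=g'_\tau+g'_\tau W'_{\tau\tau}g'_\tau\approx_{2\mu}g'_\tau$. The combined relative error is at most $94\mu/c^4$. If $\mu>\frac12$, note that $\Gc'_{\tau\tau}=(\Bc_\tau(X)+X^0)^{-1}$ and $g'_\tau$ both lie between $c(I+X^0)^{-1}$ and $(I+X^0)^{-1}$. The relative error is then at most $1/c$. In either case we have the following.

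\begin{corollary}
\label{transfer}
For every admissible $B$, every task $\tau$ and every fixed training set for that task, the average of $\Gc_{\tau\tau}$ over the training sets of the other tasks satisfies
\[
\E\,\Gc_{\tau\tau}\approx_{100\mu/c^4}(B_\tau+X^0)^{-1}.
\]
\end{corollary}

To this accuracy, task $\tau$ has the posterior variance of a single GP with kernel $\psi_\tau(x)\T B_\tau^{-1}\psi_\tau(x')$. Pure transfer learning is the case $X^0=0$, with predicted error $\tr\Lambda_\tau B_\tau^{-1}$. At the solution of (\ref{sc}) we have $B_\tau\preceq A_{\tau\tau}$. In the separable model this reproduces the floor $\tr\Lambda/(D^{-1})_{\tau\tau}$ found in~\cite{AS}.

\subsection{Many examples per task}

Now take the separable model, with $n_\tau$ independent inputs from the test distribution and noise variance $\sigma_\tau^2$. We compare $G$, $\Gb$ and (\ref{AS}) by an elementary argument. Pick $k_\tau\le n_\tau$, and let $X'_\tau$ contain the first $k_\tau$ examples only. For a bounded kernel define
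\[
v_\tau=\sup_x\E\,\psi(x)\T(I+X'_\tau)^{-1}\psi(x),\qquad
S_\tau^-=\frac{(n_\tau-k_\tau)\Lambda}{\sigma_\tau^2+v_\tau},\qquad S_\tau^+=\frac{n_\tau\Lambda}{\sigma_\tau^2}.
\]
Convexity of the inverse gives $G\succeq(A+S^+)^{-1}$, the multi-task form of the bound in~\cite{OV}.

For an upper bound let $\Gc'=(A+X')^{-1}$, and let $\psi_\ell$ be the feature vectors of the remaining examples, each placed in the block of its task. For any coefficients $\alpha_\ell$, optimality of the posterior mean among linear predictors gives
\[
a\T\Gc a\le\Big(a-\sum_\ell\alpha_\ell\psi_\ell\Big)\T\Gc'\Big(a-\sum_\ell\alpha_\ell\psi_\ell\Big)+\sum_\ell\sigma_\ell^2\alpha_\ell^2 .
\]
Choose $z=(A+S^-)^{-1}a$, and $\alpha_\ell=\psi_\ell\T z/(\sigma_\tau^2+v_\tau)$ for an example of task $\tau$. The vector in brackets has mean $Az$. Its summands are independent of each other and of $\Gc'$. Also $\Gc'\preceq L$, and $\Gc'_{\tau\tau}\preceq(I+X'_\tau)^{-1}$ by (\ref{varB}). The average of the right hand side is thus at most $z\T Az+z\T S^-z=a\T(A+S^-)^{-1}a$.

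The same argument applies to one task with prior precision $B_\tau\succeq I$, and gives $g_\tau\preceq(B_\tau+S^-_\tau)^{-1}$. For every admissible $B$ we therefore have
\begin{equation}
S^-\preceq S\preceq S^+,\qquad (A+S^+)^{-1}\preceq G,\ \Gb\preceq(A+S^-)^{-1}.
\label{sandwich}
\end{equation}

Call the kernel \emph{regular} if it is continuous on a compact metric space that is the support of the input distribution. The average single-task posterior variance at $x$ is then continuous in $x$ and decreasing in $k_\tau$. It tends to zero, as one sees by averaging the outputs in a small ball around $x$. Dini's theorem gives $v_\tau\to0$. With $k_\tau=\lfloor\sqrt{n_\tau}\rfloor$ it follows that $S_\tau^-=(1-o(1))S_\tau^+$.

Equation (\ref{AS}) corresponds to using $n_\tau\Lambda/(\sigma_\tau^2+\epsilon_\tau)$ in place of $S_\tau$. This too is $(1-o(1))S_\tau^+$, because by (\ref{varB}) any non-negative solution obeys $\epsilon_\tau\le\tr\Lambda$ and then $\epsilon_\tau\le\tr\Lambda[I+n_\tau\Lambda/(\sigma_\tau^2+\tr\Lambda)]^{-1}\to0$. We conclude:

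\begin{proposition}
\label{large}
Fix a regular kernel, and let the noise variances lie in a fixed compact subset of $(0,\infty)$. As $\min_\tau n_\tau\to\infty$, the true learning curve, our prediction and the prediction (\ref{AS}) all equal $(1+o(1))\,\tr\Lambda[(A+S^+)^{-1}]_{\tau\tau}$, uniformly in $\tau$, $T$ and $D$.
\end{proposition}

For regular kernels this proves the large-$n$ formula on which the analysis of asymptotic uselessness in~\cite{AS} is based.

\subsection{Many tasks}

We stay with the separable model and let the $X_\tau$ be identically distributed. Tasks may still differ in their numbers of examples or noise levels, if these are drawn at random. Define
\[
R(s)=(D^{-1}+sI)^{-1},\qquad m(s)=\frac1T\tr R(s),\qquad b(s)=\frac1{m(s)}-s .
\]
We use the same $B_\tau$ for all tasks and impose (\ref{sc}) on average over $\tau$. From here on $S$ denotes the common block $S_\tau$. The $T$ equations collapse to a single one, which depends on $D$ only through its eigenvalues:
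\begin{equation}
\E\,\big(b(S)+X_1\big)^{-1}=m(S),\qquad\bar\epsilon=\tr\Lambda\,m(S).
\label{spectral}
\end{equation}
This has a unique solution $S\succeq0$. Indeed $b(S)$ is given by (\ref{varS}) with $(B_\tau,X_\tau)$ replaced by $(S,d^{-1}I)$, where $d$ is a uniformly chosen eigenvalue of $D$. It is therefore monotone and concave, with $I\preceq(T/\tr D)I\preceq b(S)\preceq c^{-1}I$. The contraction argument of Sec.~\ref{sec:pred} applies unchanged.

With $B_\tau=b(S)$ we have $g_\tau=m(S)$ and $\Gb_{\tau\upsilon}=R_{\tau\upsilon}(S)$. Every block of $W$ is thus a function of $S$, bounded in modulus by
\begin{equation}
\omega(s)=m(s)^{-2}\max_{\tau,\upsilon}\big|[R(s)-m(s)I]_{\tau\upsilon}\big| .
\label{omega}
\end{equation}
Hence $\mu\le\sup_{s\ge0}\omega(s)$, and averaging Corollary~\ref{transfer} over $X^0$ gives part (a) of the theorem below. Smallness of $\omega$ is akin to the generic eigenvector condition of~\cite{DSL}.

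When $D$ has eigenvalues of order $T$, $\omega(0)$ need not be small. So suppose only that $\omega(s)\to0$ as $T\to\infty$ for each $s>0$. Take a regular kernel, noise variance $\sigma^2$ and a fixed number $p\ge1$ of independent examples per task. Since $b\ge1$, the second estimate in (\ref{mu}) gives
\[
\delta^2\le p\,\sigma^{-2}\sup_x\|\omega(S)\psi(x)\|^2 .
\]
The spectrum of $S$ lies in $[0,s_*]$ with $s_*=p\|\Lambda\|/\sigma^2$. There $\omega\le\Omega:=(c^{-1}+s_*)^2$, because the entries of $R-mI$ are at most one in modulus and $m(s)\ge(c^{-1}+s)^{-1}$. For fixed $\eta>0$ the functions $\omega$ are Lipschitz on $[\eta,s_*]$ uniformly in $T$, since $\|R'\|\le\eta^{-2}$. They therefore tend to zero uniformly on that interval. It follows that $\omega(s)^2\le o(1)+2\Omega^2\eta/(\eta+s)$ on $[0,s_*]$. By (\ref{sandwich}) with $k_\tau=0$,
\[
\|\omega(S)\psi(x)\|^2\le o(1)\,C(x,x)+2\Omega^2\,\psi(x)\T\eta(\eta I+S_1^-)^{-1}\psi(x).
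\]
The last term does not depend on $T$. It is continuous in $x$ and decreases to zero as $\eta\downarrow0$, so the convergence is uniform by Dini's theorem. Thus $\delta\to0$ for each $p$, and Theorem~\ref{main} applies. All sufficiently large $p$ are covered at once by (\ref{sandwich}), as in Proposition~\ref{large}. This proves part (b).

\begin{theorem}
\label{many}
Consider the separable model with $D\succeq cI$, $D_{\tau\tau}\le1$ and independent, identically distributed training sets. Let $S$ solve (\ref{spectral}).

(a) For every kernel, every distribution of the training sets and every task,
\[
|\epsilon_\tau/\bar\epsilon-1|\le100\,c^{-4}\sup_{s\ge0}\omega(s).
\]

(b) Let $T\to\infty$ at fixed $c$, with $\omega(s)\to0$ for each $s>0$. Fix a regular kernel and a noise level, and give each task $p$ independent examples. Then $\epsilon_\tau/\tr\Lambda R_{\tau\tau}(S)\to1$, uniformly in $\tau$ and $p$.
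\end{theorem}

To apply (a), suppose that the eigenvalues of $D$ lie in $[c,1]$. Let $r_1\ge\cdots\ge r_T$ be those of $R(s)$, and let $P_j$ project onto the first $j$ eigenvectors. Summation by parts gives $R-mI=\sum_{j<T}(r_j-r_{j+1})(P_j-\frac jTI)$. Also $r_1-r_T\le(1+s)^{-1}-(c^{-1}+s)^{-1}\le c^{-2}m(s)^2$. Hence
\[
\sup_s\omega(s)\le c^{-2}\max_{j,\tau,\upsilon}\big|[P_j-\tfrac jTI]_{\tau\upsilon}\big| ,
\]
where only those $j$ with $r_j>r_{j+1}$ count.

If the eigenbasis is uniformly random, polarization expresses these entries through centred 2-Lipschitz functions of uniform unit vectors. Concentration on the sphere~\cite{Led} and a union bound over $O(T^3)$ events show that the maximum is $O(\sqrt{\log T/T})$ with probability tending to one. On this single event, (\ref{spectral}) has relative error $O(c^{-6}\sqrt{\log T/T})$ for \emph{all} kernels, input distributions, noise levels and sample sizes.

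A deterministic example is
\begin{equation}
D=\frac{1+c}2\,I+\frac{1-c}2\,\frac{U}{\sqrt{T-1}},
\label{conf}
\end{equation}
where $U$ is a symmetric conference matrix: it has zero diagonal, other entries $\pm1$, and $U^2=(T-1)I$. Only $j=T/2$ counts, so $\sup_s\omega(s)\le c^{-2}/(2\sqrt{T-1})$. Transfer does not become negligible in this limit, since the function $b(s)$ is independent of $T$ and non-constant for $c<1$.

The many-task model of~\cite{AS}, with all correlations equal to $\rho$, falls under (b). It has $R_{\tau\tau}=m$ and $\omega(s)\le(c^{-1}+s)^2/(Ts)$. Here $b(s)\to1/(1-\rho)$ for $s>0$, in agreement with the final learning stage described there.

\subsection{Few examples per task}

In some cases (\ref{spectral}) is as explicit as (\ref{AS}). Suppose that the sum of $\phi_i(x)^2$ over each eigenspace of the kernel is independent of $x$. This holds for stationary kernels on a torus and for dot product kernels on a sphere, with uniform inputs. Let each task have one example.

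If $B_\tau=\mathrm{diag}(b_i)$ is constant on eigenspaces, then $\nu=\sigma^2+\psi\T B_\tau^{-1}\psi=\sigma^2+\sum_j\lambda_j/b_j$ is not random. The Woodbury identity gives $g_\tau=\mathrm{diag}(b_i^{-1}-\lambda_ib_i^{-2}/\nu)$. The iteration therefore preserves this form, and its limit $S=\mathrm{diag}(s_i)$ satisfies
\begin{equation}
s_i=\frac{\lambda_i}{\sigma^2+\sum_{j\ne i}\lambda_j/b(s_j)},\qquad\bar\epsilon=\sum_i\lambda_i\,m(s_i).
\label{one}
\end{equation}
For comparison, when $R_{\tau\tau}=m$ the task-symmetric solution of (\ref{AS}) has the same form with denominator $\sigma^2+\sum_j\lambda_jm(s_j)$. The correct effective noise for mode $i$ omits that mode, and uses the variances of the others \emph{before} the task's own example is seen.

The discrepancy can be arbitrarily large. Take $M\ge2$ equally likely inputs, with $C(x,x')=1$ for $x=x'$ and zero otherwise. Use $p$ examples per task and $D$ from (\ref{conf}). Then $S=sI$, and (\ref{spectral}) becomes the scalar equation
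\[
\bar\epsilon=m(s)=\E\,\frac1{b(s)+n/\sigma^2},\qquad n\sim\mathrm{Binomial}(p,1/M).
\]
In particular $\bar\epsilon\ge c\,(1-1/M)^p$. By Theorem~\ref{many}(a) this prediction has relative error $O(T^{-1/2})$ at fixed $c$, uniformly in $\sigma$, $p$ and $M$. Equation (\ref{AS}) instead gives
\[
\epsilon=m\Big(\frac{p}{M(\sigma^2+\epsilon)}\Big)\le\frac{M(\sigma^2+\epsilon)}p ,
\]
so that $\epsilon\le M\sigma^2/(p-M)$ for $p>M$. It underestimates the Bayes error by a factor that diverges as $\sigma\to0$, however many tasks there are.

\subsection{Sharpness}

Finally we ask whether the condition on $\omega$, or the order in $\delta$, could be improved. One-dimensional features will suffice for both questions. We arrange $Z_\tau=t\xi_\tau$, with independent uniform signs $\xi_\tau$ and a small constant $t$. This means $X_\tau=x_\pm:=(g\pm t)^{-1}-B$. It is realized by one example per task, unit noise, and two equally likely inputs with features $\sqrt{x_\pm}$.

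\paragraph{The condition on $\omega$.}
Call the tasks \emph{equivalent} if the permutations that preserve $D$ act transitively on them. Then $R_{\tau\tau}=m$, so (\ref{spectral}) is the same as (\ref{sc}), and $W$ has zero diagonal. Suppose that $\omega(s_0)\not\to0$ for some $s_0>0$. The function
\[
\Phi(s)=\frac1T\sum_{\tau\ne\upsilon}R_{\tau\upsilon}(s)^4=\sum_{\upsilon\ne1}R_{1\upsilon}(s)^4\le s^{-4}
\]
then obeys $\Phi(s_0)\ge2\Phi_0$ along a subsequence, for some constant $\Phi_0>0$. Fix $s_1>s_0$ with $s_1^{-4}\le\Phi_0$. By the mean value theorem there is $s_T\in[s_0,s_1]$ with $-\Phi'(s_T)\ge\Phi_0/s_1$. Take $g=m(s_T)$ and $B=b(s_T)$. For small $t$, independent of $T$, we have $x_\pm\in[s_0/2,2s_1]$, and $S=s_T$ solves (\ref{spectral}).

The vector $h=Y^{-1}\Gc a$ obeys $h=g^{-1}\Gb a+WZh$ by (\ref{W}). Inserting this into $\Gc a=(g+Z)h$ gives
\[
\Gc-\Gb=\Gb g^{-1}Z(I-WZ)^{-1}g^{-1}\Gb .
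\]
The norms of $\Gb$, $g^{-1}$ and $W$ are bounded uniformly in $T$ here, so we may expand in $t$. Odd orders average to zero, and so does the second because $W_{\tau\tau}=0$. At fourth order only the alternating pairing survives, giving $[\E\,ZWZWZWZ]_{\tau\upsilon}=t^4W_{\tau\upsilon}^3$. Using $R'=-R^2$ and transitivity, we find
\[
G_{11}-m(s_T)=\frac{t^4}{g^8T}\sum_{\tau\ne\upsilon}R_{\tau\upsilon}^3(R^2)_{\tau\upsilon}+O(t^6)=-\frac{t^4\,\Phi'(s_T)}{4g^8}+O(t^6),
\]
uniformly in $T$. For a small fixed $t$ the relative error therefore stays bounded away from zero.

The kernel still depends on $T$ through $x_\pm$. Pass to a further subsequence along which these converge, and replace them by their limits. This changes $G$ by a factor $1+o(1)$, and also $\Gb$ by the stability shown in Sec.~\ref{sec:pred}. So (\ref{spectral}) fails for one fixed regular kernel.

\paragraph{The order in $\delta$.}
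Let $W$ be symmetric with zero diagonal and entries $\zeta_{\tau\upsilon}/(4\sqrt T)$. For $\tau<\upsilon$ the $\zeta_{\tau\upsilon}$ are independent, and equal to $2$ or $-1$ with probabilities $\frac13$ and $\frac23$. Their first three moments are $0$, $2$ and $2$. By the norm asymptotics for such matrices~\cite{FK}, $\|W\|\to1/\sqrt2$ in probability. With the law of large numbers, we can thus fix realizations for all large $T$ such that
\[
\|W\|\le1,\qquad\mu=\frac1{2\sqrt T},\qquad\frac1T\sum_{\tau,\upsilon}W_{\tau\upsilon}^3=(1+o(1))\frac\mu{16}.
\]
Set $B=S=I$, $g=\frac12I$, $\Gb=\frac12I+\frac14W$ and $A=\Gb^{-1}-I$. Then (\ref{sc}) holds and $\frac13I\preceq A\preceq3I$.

Choose $a$ so that all entries of $h_0$ equal $T^{-1/2}$; then $a\T\Gb a\le1$. The recursion (\ref{rec}) gives $\|y_k\|\le t^k$, $\|w_k\|\le k\mu t^k$, $w_1=0$ and $\ip{y_2}{w_2}=t^4T^{-1}\sum_{\tau,\upsilon}W_{\tau\upsilon}^3$. Inequality (\ref{lower}) does not depend on the normalization of $a$. We use it with $N=T$, so that $y_{N+1}=0$, and note that $g(A+S)g\preceq I$. This yields
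\[
\Delta\ge\mu\big[t^4/16-O(t^6)-o(1)\big].
\]
Multiplying all precisions by 3 leaves the relative error unchanged. It also ensures (\ref{ass}) with $c=1/9$, an admissible $B$, and $\delta\le3\mu$. Together with Theorem~\ref{many}(b), we have shown the following.

\begin{proposition}
(a) Let $T\to\infty$ at fixed $c$, with equivalent tasks. Then $\epsilon_\tau/\bar\epsilon\to1$ for every regular kernel, noise level and number of examples per task if and only if $\omega(s)\to0$ for every $s>0$.

(b) There are separable models with $c=1/9$ and $\delta\to0$ in which $G\approx_\eta\Gb$, at the solution of (\ref{sc}), requires $\eta$ to be at least a constant times $\delta$.
\end{proposition}

\section{Conclusion}

We have reduced multi-task GP learning curves to single-task averages under a self-consistent prior, with a relative error controlled by the largest effective coupling between two tasks. The bound needs no concentration of the features and no factorization of the covariance. The equations of Ashton and Sollich arise from ours by a further approximation within each task. For regular kernels that step is harmless when all tasks have many examples. With few examples it can cause an arbitrarily large error, whereas the new equations become exact for many tasks under a condition on $D$ that is sharp when the tasks are equivalent.

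Some questions remain. For a few strongly correlated tasks with little data, $\delta$ is not small and our bound is uninformative. We have not optimized the constants or the dependence on $c$. It would also be of interest to extend the expansion to mismatched priors, where the error involves a product of two resolvents, and hence to inter-task covariances that are learned from the data.

\end{document}
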